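\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Two-Stage Group Testing Algorithm for 3 Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing, $s$ defective elements are hidden among $t$, and a test reveals whether a chosen subset contains a defective. Vorobyev showed that, with noiseless tests, exactly 3 defectives can be found in five stages using the asymptotically optimal number $3\log_2t(1+o(1))$ of tests in the worst case. We give a shorter and elementary proof of this theorem. The proof also reduces the number of stages to two, with $3\log_2t+O(\log\log t)$ tests in total. The first stage is a constant-weight matrix whose existence is proved by random coding. The second is a single non-adaptive binary search together with a bounded number of further tests.
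\end{abstract}

\section{Introduction}\label{sec::intro}

Group testing goes back to Dorfman~\cite{dorfman}. Among $t$ elements, exactly $s$ are defective. We may test any subset, and the answer is positive precisely when the subset contains a defective. Throughout this paper the answers are noiseless, and an algorithm must be deterministic and identify every possible defective set correctly.

A \emph{$p$-stage algorithm} submits its tests in $p$ batches, each chosen with knowledge of the answers to the earlier batches. Write $N_p(t,s)$ for the least worst-case number of tests of an algorithm with at most $p$ stages, and put
$$
C_p(s)=\limsup_{t\to\infty}\frac{N_p(t,s)}{\log_2t}.
$$
Different defective sets must produce different sequences of answers, so
\begin{equation}\label{eq::lower}
N_p(t,s)\ge\log_2\binom{t}{s},\qquad C_p(s)\ge s.
\end{equation}
With unlimited adaptivity, repeated binary search attains the constant $s$. The question is how few stages suffice to attain it.

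\subsection{Related work}

General accounts of the subject are given in~\cite{du,survey}. For large $s$ one stage is not enough, since $C_1(s)=\Omega(s^2/\log s)$~\cite{dr}. With two stages the order of growth is already optimal: $C_2(s)=O(s)$; see~\cite{debonis,bounds}.

For two defectives, D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{hyper} proved $C_4(2)=2$, and Vorobyev~\cite{v19} improved this to $C_2(2)=2$. For three defectives, the two-stage algorithm of~\cite{v19} has rate about $0.3219$, which gives $C_2(3)\le3.11$. The closest work to ours is Vorobyev's paper~\cite{v20}, whose main theorem is
$$
C_5(3)=3.
$$
A later note~\cite{v22} treats the search for an edge of a given hypergraph. Its asymptotically optimal algorithm is fully adaptive in general and has three stages for graphs.

We reprove the theorem of~\cite{v20} in the stronger form $C_2(3)=3$. We are not aware of an earlier proof of $C_p(3)=3$ for any $p<5$.

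\subsection{Our approach}

After the first stage, the triples that agree with the answers form a hypergraph. In~\cite{v20} its edges are split into two classes, which are searched by different procedures. The analysis uses three auxiliary graphs and two colourings, and ends with a numerical maximization of an entropy expression.

We take a slightly longer first stage, with about $2.93\log_2t$ tests, and make one additional observation: at this length, \emph{intersecting pairs of edges are rare}. It follows that there is a set $W$ of bounded size outside which any two edges are either equal or disjoint, unless both leave a single vertex or one leaves a vertex of the other. More precisely, the relevant vertices outside $W$ split into blocks of size at most 3, and each edge lies within $W$ and one block. We can then test $W$ individually and, in the same stage, run a binary search for the block. No colouring or optimization is needed.

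Several ingredients are borrowed. The hypergraph viewpoint is from~\cite{hyper}. Random constant-weight matrices without large sunflowers are used in~\cite{v19,v20}, and the exponents in parts 1--3 of Lemma~\ref{lem::count} appear in another form in~\cite{v19}. From~\cite{v20} we take the relative weight $1-2^{-1/3}$ and the idea of leaving polynomially many edges for a binary search over disjoint ones. We also use the maximal-family argument of Erd\H{o}s and Rado~\cite{er} and the disjointness inequality of Erd\H{o}s and Tetali~\cite{et}. What is new is the control of intersecting pairs and the resulting second stage. Everything we use is proved below.

\subsection{Outline}

Section~\ref{sec::pre} fixes the notation. Section~\ref{sec::3Def} states the theorem, gives the algorithm and counts its tests. Section~\ref{sec::conclusion} lists open questions. The three lemmas are proved in the Appendix.

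\section{Preliminaries}\label{sec::pre}

Let $[n]=\{1,\ldots,n\}$. The elements are $1,\ldots,t$, and $S_{un}\subset[t]$ is the unknown defective triple.

A stage of $N$ tests is described by a binary $N\times t$ matrix $X$. We identify its $j$th column with the set $x(j)\subset[N]$ of tests that contain the element $j$. If $S$ is the defective set, the set of positive tests is
$$
r(X,S)=\bigcup_{j\in S}x(j).
$$

\subsection{Hypergraph framework}

For $Y\subset[N]$, let $H(X,Y)$ be the hypergraph on $[t]$ whose edges are the triples $S$ with $r(X,S)=Y$. If the first stage returns $Y$, then $S_{un}$ is an edge of $H(X,Y)$.

A \emph{sunflower with core $U$} is a family of edges that contain $U$ and are pairwise disjoint outside $U$. Thus a sunflower with empty core is a matching, and the edges through any fixed pair of vertices form a sunflower.

An \emph{overlap} is the union of two distinct edges that intersect. It has 4 or 5 vertices.

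\section{Algorithm for 3 defectives}\label{sec::3Def}

\begin{theorem}\label{th::main}
As $t\to\infty$,
$$
N_2(t,3)\le3\log_2t+O(\log\log t).
$$
Consequently $C_p(3)=3$ for every $p\ge2$. In particular, $C_5(3)=3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th::main}]
The second claim follows from the first and~\eqref{eq::lower}. To prove the first, put
$$
a=2^{1/3}-1,\qquad \omega=\frac{a}{1+a},\qquad \lambda=a^{-3}.
$$
Then $1/5<\omega<1/4$ and $56<\lambda<57$. The columns of the first-stage matrix will be $k$-subsets of $[N]$, and we need four counts of such subsets.

\begin{lemma}\label{lem::count}
Fix $Y\subset[N]$, and let $A,B,C,D$ range over the $k$-subsets of $[N]$.
\begin{enumerate}
\item At most $\lambda^k$ triples $(A,B,C)$ satisfy $A\cup B\cup C=Y$.
\item For fixed $A$, at most $12^k$ pairs $(B,C)$ satisfy this equation.
\item For fixed $A$ and $B$, at most $4^k$ sets $C$ satisfy it.
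\item At most $180^k$ quadruples $(A,B,C,D)$ satisfy $A\cup B\cup C=A\cup B\cup D=Y$.
\end{enumerate}
\end{lemma}

We will choose $t/\binom Nk\le14^{-k/2}$. The number $14$ is convenient because
\begin{equation}\label{eq::numbers}
\max\left\{\frac{12}{14},\ \frac{180}{14^2},\ \frac{57\cdot12}{14^{5/2}}\right\}<0.94,
\qquad 4\cdot14<\lambda.
\end{equation}
Define the constants
$$
\gamma=\frac{\lambda}{14^{3/2}}>1,\qquad
\theta=\bigl(2^{1/\omega}\gamma\bigr)^{1/3}>1,\qquad L=120.
$$
Given $t$, let $k$ be the least positive integer with $\theta^k\ge(5k+1)t$, and set
$$
N=\lceil k/\omega\rceil\le5k,\qquad M=\lceil6\gamma^k\rceil.
$$
By minimality, $\theta^k<\theta(5k+1)t$. Hence $k=\Theta(\log t)$ and
\begin{equation}\label{eq::k}
k\log_2\theta=\log_2t+O(\log\log t).
\end{equation}

\begin{definition}\label{def::good}
An $N\times t$ matrix $X$ is \emph{good} if, for every $Y\subset[N]$, the hypergraph $H(X,Y)$ contains
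\begin{enumerate}
\item no $L$ pairwise disjoint overlaps;
\item no sunflower of $L$ edges with a core of size 1;
\item no sunflower of $M$ edges with a core of size 0 or 2.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem::random}
If the $t$ columns of $X$ are independent uniformly random $k$-subsets of $[N]$, then $X$ is good with probability $1-o(1)$ as $t\to\infty$.
\end{lemma}

\begin{lemma}\label{lem::blocks}
Let $X$ be good and $Y\subset[N]$. There are a set $W\subset[t]$ with $|W|\le10L^2$ and at most $Q=(100L^4+1)M$ pairwise disjoint subsets of $[t]\setminus W$, called \emph{blocks}, with the following properties. Each block has at most 3 elements, and for every edge $e$ of $H(X,Y)$ the set $e\setminus W$ is empty or lies in a single block.
\end{lemma}

\emph{First stage.} For large $t$, fix a good matrix $X$ and perform its $N$ tests. Let $Y$ be the set of positive tests, and take $W$ and the blocks from Lemma~\ref{lem::blocks}. Give the blocks distinct binary labels of length $\lceil\log_2Q\rceil$, and order the elements of each block.

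\emph{Second stage.} Perform the following tests in parallel.
\begin{enumerate}
\item[(a)] Test each element of $W$ individually.
\item[(b)] For each position of the labels, test the union of the blocks whose label has a 1 in that position.
\item[(c)] For $j=1,2,3$, test the set of all elements that are $j$th in their block.
\end{enumerate}

The tests (a) determine $S_{un}\cap W$. If all tests (c) are negative, then $S_{un}\subset W$ and we are done. Otherwise exactly one block contains defectives. The answers to (b) spell out its label, and the answers to (c) show which of its elements are defective. So $S_{un}$ is identified.

Since $L$ is a constant, the total number of tests is at most
\begin{align*}
N+10L^2+\lceil\log_2Q\rceil+3
&=\frac{k}{\omega}+k\log_2\gamma+O(1)\\
&=3k\log_2\theta+O(1).
\end{align*}
By~\eqref{eq::k}, this is $3\log_2t+O(\log\log t)$.
\end{proof}

\section{Conclusion}\label{sec::conclusion}

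For exactly three defectives and noiseless tests, two stages attain the counting bound up to an additive term $O(\log\log t)$. The result is asymptotic: we have not tried to make the constant $L$ small, and the first-stage matrix is not explicit.

An explicit construction would be of interest. The present argument does not decide whether $C_1(3)>3$, or whether $C_p(s)=s$ for some finite $p$ when $s\ge4$.

\appendix[Proofs of Lemmas]

\begin{proof}[Proof of Lemma~\ref{lem::count}]
For parts 1, 2 and 4 we use the standard generating-function bound. Drop the restriction on the sizes of the variable sets, and give a tuple $(A_1,\ldots,A_j)$ the weight $\prod_i\alpha_i^{|A_i|}$, where $\alpha_i>0$. The equations constrain each point of $Y$ separately, so the total weight of all solutions is a product over these points. Dividing it by $\prod_i\alpha_i^k$ bounds the number of solutions in $k$-sets.

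1) Take $\alpha=a$ for all three sets. Each point of $Y$ contributes $(1+a)^3-1=1$. The count is at most $a^{-3k}=\lambda^k$.

2) We may assume $A\subset Y$. Take $\alpha=\sqrt2-1$ for $B$ and $C$. A point of $A$ contributes $(1+\alpha)^2=2$, and a point of $Y\setminus A$ contributes $(1+\alpha)^2-1=1$. The count is at most $2^k\alpha^{-2k}=(6+4\sqrt2)^k\le12^k$.

3) The set $C$ is determined by its intersection with $A\cup B$, and $|A\cup B|\le2k$.

4) Take $3/20$ for $A,B$ and $1/2$ for $C,D$. A point of $Y$ either lies in $A\cup B$, with no condition on $C$ and $D$, or lies in $C$ and $D$ only. It contributes
$$
\left(\Bigl(\frac{23}{20}\Bigr)^2-1\right)\Bigl(\frac32\Bigr)^2+\frac14=\frac{1561}{1600}<1.
$$
The count is at most $(40/3)^{2k}\le180^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::random}]
Let $K=\binom Nk$. The terms $\binom Nj a^j$ of $(1+a)^N=2^{N/3}$ are nondecreasing while $j\le(N+1)\omega$ and decrease afterwards. Since $k\le(N+1)\omega<k+1$, the term with $j=k$ is a largest one. Therefore
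$$
K\ge\frac{2^{N/3}a^{-k}}{N+1}\ge\frac{14^{k/2}\theta^k}{5k+1}\ge14^{k/2}t.
$$
In particular, $t/K\le14^{-k/2}$ and $t\le2^N\le2^{5k}$.

Consider a family of events, each determined by the columns indexed by a nonempty subset of $[t]$, and suppose their probabilities sum to at most $\nu$. Events with disjoint index sets are independent. By the union bound, the probability that some $m$ events with pairwise disjoint index sets all occur is at most
\begin{equation}\label{eq::disjoint}
\nu^m/m!.
\end{equation}
This is the inequality of~\cite{et}. We apply it with $Y$ fixed.

\emph{Overlaps.} Whether a set is an overlap depends only on its own columns. The columns of an overlap of size 4, suitably ordered, form a quadruple as in part~4 of Lemma~\ref{lem::count}. Those of an overlap of size 5 satisfy $A\cup B\cup C=A\cup B'\cup C'=Y$, which has at most $(12\lambda)^k$ solutions by parts 1 and~2. By~\eqref{eq::numbers}, the expected number of overlaps is at most
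$$
180^k(t/K)^4+(12\lambda)^k(t/K)^5\le2\cdot0.94^k.
$$

\emph{Sunflowers.} Fix $U\subset[t]$ with $|U|\le2$, and condition on its columns. Call $P\subset[t]\setminus U$ a petal if $U\cup P$ is an edge. This now depends only on the columns of $P$, and a sunflower with core $U$ corresponds to a family of disjoint petals. By Lemma~\ref{lem::count} and~\eqref{eq::numbers}, the expected number of petals is at most
\begin{align*}
\lambda^k(t/K)^3&\le\gamma^k&&\text{if }|U|=0,\\
12^k(t/K)^2&\le0.94^k&&\text{if }|U|=1,\\
4^k(t/K)&\le(56/14^{3/2})^k\le\gamma^k&&\text{if }|U|=2.
\end{align*}

Now apply~\eqref{eq::disjoint} and sum over $Y$ and $U$. Property 1 or 2 of Definition~\ref{def::good} fails with probability at most
$$
2^N(1+t)\frac{(2\cdot0.94^k)^L}{L!}=O\bigl((2^{10}\cdot0.94^{120})^k\bigr)=o(1),
$$
because $0.94^{12}<1/2$. Since $M!\ge(M/3)^M$, property 3 fails with probability at most
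$$
2^N(1+t^2)\left(\frac{3\gamma^k}{M}\right)^M\le2^{15k+1-M}=o(1),
$$
because $M$ grows exponentially in $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem::blocks}]
Let $W_0$ be the union of a maximal family of pairwise disjoint overlaps. By property~1, $|W_0|\le5L$. Every overlap meets $W_0$, so the edges that avoid $W_0$ are pairwise disjoint. By property~3, there are fewer than $M$ of them.

For each $v\in W_0$, choose a maximal sunflower with core $\{v\}$. By property~2 it covers fewer than $2L$ vertices. Let $W$ consist of all vertices of these sunflowers, so that $W_0\subset W$ and $|W|\le10L^2$. By maximality, every edge through $v\in W_0$ contains a second vertex of $W$. Hence every edge that meets $W_0$ has at most one vertex outside $W$. By property~3, each pair of vertices lies in fewer than $M$ edges, so at most $|W|^2M$ edges meet $W_0$.

Take as blocks the nonempty sets $e\setminus W$, where $e$ runs over the edges avoiding $W_0$. Then make a one-element block of every vertex outside $W$ that lies in some edge and is not yet in a block. Each such vertex is the only vertex outside $W$ of an edge meeting $W_0$, so there are at most $M+|W|^2M\le Q$ blocks altogether. They are pairwise disjoint and have size at most 3. Finally, if $e\setminus W$ is nonempty, then it is a block when $e$ avoids $W_0$, and a single vertex of a block when $e$ meets $W_0$.
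\end{proof}

\end{document}
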